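# WHICH SMOOTHED BOOTSTRAPS GIVE ASYMPTOTICALLY EXACT CONFIDENCE BANDS IN WICKSELL'S PROBLEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the smoothed bootstrap band for the sphere size density in which the resampled kernel estimator is centred at the original one. The estimation kernel is nonnegative, and its bandwidth $h$ is deterministic, of order between $n^{-1/2+\varepsilon}$ and $(\log n/n)^{1/6}$. Among all symmetric unimodal perturbations of the resampled points, we characterize those for which the coverage tends to the nominal level at every locally smooth density. Resampling kernels of finite variance require undersmoothing, $nh^6\log n\to0$. Student's kernel with two degrees of freedom works whenever $nh^6=o(\log n)$, which includes the mean-square optimal bandwidth. For $nh^6\asymp\log n$ no fixed kernel works, but perturbing a vanishing fraction of the points does. We also correct a published consistency theorem.

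**Keywords:** smoothed bootstrap, confidence bands, undersmoothing, heavy tails, Wicksell's problem.

**Mathematics Subject Classification:** 62G09, 62G15, 62G20, 60G70.

## 1. INTRODUCTION

Balls of random sizes lie in an opaque material, and only the discs in which they meet a plane can be measured. Recovering the size distribution is Wicksell's problem ([19]). If the squared radii of the balls have density $f$ on $[0,1]$, then the squared radii of the discs have density

$$g(z)=\frac1{2m}\int_z^\infty (x-z)^{-1/2}f(x)\,dx,\quad z\ge0,\qquad m=\int_0^1x^{1/2}f(x)\,dx. \tag{1.1}$$

Confidence bands for $f$ of Bickel–Rosenblatt type ([2]) were obtained in [21], following work on deconvolution ([3]). Wojdyła ([20]) proposed calibrating them by a smoothed bootstrap. Each resampled point is shifted by $\eta V$, where $V$ is drawn from a kernel of finite variance, and the resulting estimator is compared with the original one. His theory requires an undersmoothing bandwidth $h$, and his limit law does not involve $\eta$. In his simulations, however, $\eta$ matters a great deal: for one bimodal density, passing from $\eta=0.7h$ to $\eta=0.9h$ raises the coverage from 59% to 80%.

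We ask which perturbations make this band asymptotically exact, and whether a well-chosen one can replace undersmoothing.

The perturbation has two effects. It imitates the bias, and to do so correctly it needs a second moment of order $h^2$. It also adds noise, which is harmless only if the perturbation is typically much smaller than $h$. A rescaled kernel of finite variance cannot meet both demands. Theorem 2.6 turns this conflict into three necessary and sufficient conditions. For symmetric unimodal perturbations, under the assumptions of Section 2.2, they give the following.

- Kernels of finite variance give exact bands only if $nh^6\log n\to0$ and $\eta=o(h\log^{-1/4}n)$.
- Student's kernel with two degrees of freedom, with an explicit $\eta$, gives exact bands whenever $nh^6=o(\log n)$. No other Student kernel does so at the mean-square optimal order $h\asymp n^{-1/6}$.
- At the order $h\asymp(\log n/n)^{1/6}$, which balances bias and noise in the supremum norm, no fixed kernel gives exact bands. Shifting only a suitable vanishing fraction of the points does.

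We also show that, with undersmoothing, a kernel of finite variance and a fixed ratio $\eta/h$, the coverage tends to one. Hence Theorem 2.1 and Corollary 2.2 of [20] need an additional restriction on $\eta$.

The difficulty that the bootstrap has with smoothing bias is well known ([12]). Established remedies use an oversmoothed pilot estimate ([11, 14]) or subtract an estimate of the bias ([4, 7, 10]). The work closest to ours is that of Hall and Horowitz ([13, Sec. 2.7]). For direct density estimation with $\eta=h$, they observed that the bootstrap bias is the true bias plus a rapidly oscillating Gaussian process. They used this to obtain pointwise intervals that are conservative at most points; see [15] for conservative uniform bands in quantile regression. For pointwise inference, the random bootstrap bias can also be handled by prepivoting ([5, 6]). We know of no earlier characterization of the admissible perturbation laws, and of no use of their tails to remove the need for undersmoothing.

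Section 2 contains a formula for the coverage and the characterization. Section 3 applies them to particular resampling schemes.

## 2. COVERAGE OF THE SMOOTHED BOOTSTRAP BAND

### 2.1. RESAMPLING

Let $Z_1,\dots,Z_n$ be i.i.d. with density $g$. As in [18, 20, 21], put

$$f_n(x)=\frac{-2m}{\pi nh^{3/2}}\sum_{i=1}^nK\Big(\frac{x-Z_i}h\Big),\qquad K(x)=\int_0^\infty y^{-1/2}K_0'(x+y)\,dy,$$

and $\hat f_n=(\hat m/m)f_n$, where $\hat m$ estimates $m$. To form a bootstrap sample, draw $n$ observations with replacement and add to them independent copies of a random variable $\xi$, whose law is deterministic and depends on $n$. Let $f_n^*$ be $f_n$ computed from this sample. Efron's bootstrap is the case $\xi=0$, and the scheme of [20] is $\xi=\eta V$.

Fix $0<a<b<1$ and $\alpha\in(0,1)$, and write $\|\cdot\|$ for the supremum norm on $[a,b]$. With $\kappa=\|K\|_2$ and an estimator $\tilde g_n$ of $g$, let

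$$T_n=\Big\|\frac{\pi n^{1/2}h(\hat f_n-f)}{2\hat m\kappa\tilde g_n^{1/2}}\Big\|,\qquad T_n^*=\Big\|\frac{\pi n^{1/2}h(f_n^*-f_n)}{2m\kappa\tilde g_n^{1/2}}\Big\|.$$

Let $q^*$ be the $(1-\alpha)$-quantile of $T_n^*$ under the conditional probability $P^*$ given the data. The band of [20] is

$$\hat f_n(t)\pm\frac{2\hat m\kappa\,\tilde g_n(t)^{1/2}q^*}{\pi n^{1/2}h},\qquad t\in[a,b].$$

Its coverage is $P(T_n\le q^*)$. We call it *exact on* a class of densities if the coverage tends to $1-\alpha$ for each $f$ in the class.

Suppressing the dependence on $n$, we write

$$L=\log(1/h),\quad u=(2L)^{1/2},\quad \lambda=un^{1/2}h,\quad \mu=\int x^2K_0(x)\,dx,\quad \gamma=\frac{\|K'\|_2}{2\pi\kappa}.$$

The perturbation enters through

$$M_s=E\min(|\xi|^s,1),\quad \tau=E\min(\xi^2/h^2,1),\quad J(x)=EK(x-\xi/h)-K(x),\quad \sigma=\|J\|_2/\kappa .$$

The letters $c,C$ denote positive constants that do not depend on $n$.

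### 2.2. ASSUMPTIONS

The following assumptions are in force throughout.

**Assumption 1.**

(a) $K_0\in C^1(\mathbb R)$ is an even probability density supported in $[-1,1]$. Its derivative is absolutely continuous, and $K_0''$ has bounded variation.

(b) Apart from a possible atom at zero, $\xi$ has an even density that is nonincreasing on $(0,\infty)$.

**Assumption 2.** The bandwidth is deterministic, $h\ge n^{-1/2+\varepsilon}$ for some $\varepsilon>0$, and $nh^6=O(\log n)$.

**Assumption 3.** For each $f$ considered, $\|\tilde g_n-g\|=o_p(1/L)$, and $\hat m-m=O_p(n^{-1/2+\varepsilon})$ for all $\varepsilon>0$.

**Assumption 4.** For some $s\in(2,4]$, $f$ belongs to the class $\mathcal F_s$ of bounded densities on $[0,1]$ that are Hölder of order $s$ in a neighbourhood of $[a,b]$ and satisfy $\int_b^1f>0$.

The biweight kernel used in [20] satisfies Assumption 1(a). Assumption 3 holds for a suitable kernel estimator $\tilde g_n$ and for $\hat m=\frac{\pi n}2(\sum Z_i^{-1/2})^{-1}$. Nothing is assumed about the size of $\xi$.

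Assumption 2 gives $L\asymp\log n$ and $\lambda h^2=O(L)$. By (1.1), $g$ is bounded, and it is positive and Lipschitz near $[a,b]$. The function $K$ is continuously differentiable, vanishes on $[1,\infty)$, and equals $\frac12\int(z-x)^{-3/2}K_0(z)\,dz$ for $x<-1$. With $\hat K$ denoting the Fourier transform, we have

$$|K(x)|+|K'(x)|\le C(1+|x|)^{-3/2},\qquad |\hat K(\omega)|^2=\pi|\omega||\hat K_0(\omega)|^2\le C(1+|\omega|)^{-5}. \tag{2.1}$$

### 2.3. AUXILIARY RESULTS

Perturbed points may leave $[0,1]$, so we need $f_h=Ef_n$ on the whole line. The function $U(x)=\int_x^\infty(z-x)^{-1/2}g(z)\,dz$ increases from $0$ to $\pi/(2m)$ on $(-\infty,0]$, and equals $\frac\pi{2m}\int_x^\infty f$ for $x\ge0$. Integration by parts gives

$$f_h=h^{-1}K_0(\cdot/h)*f^\circ,\qquad f^\circ=-\tfrac{2m}\pi U'.$$

Here $f^\circ=f$ on $[0,\infty)$, $f^\circ\le0$ on $(-\infty,0)$, and $\|f^\circ\|_1=2$.

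With $A=\pi n^{1/2}h/(2m\kappa g^{1/2})$, we have

$$A(f_n-f)=X_n+\beta_n,\qquad A(f_n^*-f_n)=X_n^*+D_n+\beta_n^*. \tag{2.2}$$

The deterministic terms are $\beta_n=A(f_h-f)$ and $\beta_n^*(t)=A(t)\{Ef_h(t-\xi)-f_h(t)\}$. Each random term has the form

$$-\frac1{\kappa(hg(t))^{1/2}}\int H\Big(\frac{t-z}h\Big)\,de(z). \tag{2.3}$$

For $X_n$ and $D_n$, $e$ is the empirical process of the data, with $H=K$ and $H=J$ respectively. For $X_n^*$, $H=K$ and $e$ is the conditionally centred bootstrap empirical process. Put

$$\varphi=\frac{\pi f''}{4m\kappa g^{1/2}}.$$

**Lemma 2.1.** (i) *We have $c\tau\le\sigma\le C\tau\{1+\log(1/\tau)\}^{1/2}$. If $K_0''$ is Lipschitz, then $\sigma\le C\tau$.*

(ii) *Uniformly on $[a,b]$,*

$$u\beta_n=\lambda\mu h^2\varphi+o(1),\qquad u\beta_n^*=\lambda M_2\varphi+O(\lambda M_s+\lambda M_2h^{s-2}). \tag{2.4}$$

*If $f$ is a polynomial of degree at most four near $[a,b]$, then for some $d>0$*

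$$u\beta_n^*=\lambda M_2\varphi+\lambda M_4\psi+O\big(\lambda M_2h^2+\lambda P(|\xi|>d)\big),\qquad\psi=\frac{\pi f^{(4)}}{48m\kappa g^{1/2}}. \tag{2.5}$$

*Proof.* (i) By Plancherel's identity,

$$2\pi\kappa^2\sigma^2=\int|\hat K(\omega)|^2\{1-E\cos(\omega\xi/h)\}^2d\omega .$$

On $[1/2,1]$ we have $|\hat K|\ge c$, and $\int_{1/2}^1(1-\cos\omega y)\,d\omega\ge c\min(y^2,1)$. The Cauchy–Schwarz inequality gives the lower bound. The expression in braces is at most $2\min\{(1+\omega^2)\tau,1\}$, so (2.1) gives the first upper bound. If $K_0''$ is Lipschitz, then $\int\omega^4|\hat K|^2<\infty$, which gives the second.

(ii) The expansion of $\beta_n$ is Taylor's formula, since $\lambda h^s\to0$. Choose $d$ so that $f$ has the assumed regularity on $[a-3d,b+3d]$. By unimodality, the density of $\xi$ outside $[-2d,2d]$ is at most $P(|\xi|>d)/d$. Since $\|f_h\|_1\le2$, the event $|\xi|>2d$ contributes $O(P(|\xi|>d))=O(M_s)$ to $Ef_h(t-\xi)-f_h(t)$.

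On $|\xi|\le2d$, expand $f_h$ about $t$. Odd terms cancel by symmetry, and $f_h''=f''+O(h^{s-2})$. This gives (2.4). In the polynomial case the expansion terminates, which gives (2.5). □

Let $W$ be a two-sided Wiener process and define

$$X^0(t)=\kappa^{-1}h^{-1/2}\int K\Big(\frac{t-z}h\Big)\,dW(z).$$

Let $D$ denote a process defined in the same way with $J$ in place of $K$, so that its variance is $\sigma^2$. Let $X$ be obtained from $X^0$ by replacing $K(x)$ with $K(x)\chi(h^{1/4}x)$ and normalizing to unit variance. Here $\chi$ is smooth, supported in $[-1/2,1/2]$, and equal to one near zero.

All three processes are stationary. They have $C^1$ paths, because by (2.1) their spectral densities have finite third moments. The process $X$ is $h^{3/4}$-dependent, and $X'(t)$ has standard deviation $(2\pi\gamma+o(1))/h$. Since $\|J\|_1\le2\|K\|_1$,

$$\int_a^b\!\!\int_a^b|\operatorname{Cov}(D(t),D(t'))|\,dt\,dt'\le Ch. \tag{2.6}$$

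We use two classical facts. First, let $\Gamma$ be a centred Gaussian process on an interval of length at most one, with variances at most $v^2\le C$ and $E(\Gamma(t)-\Gamma(t'))^2\le n^C|t-t'|^2$. Dudley's entropy bound gives

$$E\sup|\Gamma|\le C(v+n^{-1})(\log n)^{1/2}. \tag{2.7}$$

Call a quantity *negligible* if it is $O_p(n^{-c})$ for some $c>0$. By (2.1) and (2.7), $\sup_{[0,1]}|X-X^0|$ is negligible.

Second, let $\Gamma$ be a fixed centred stationary Gaussian process whose covariance satisfies $r(t)=1-r_2t^2/2+o(t^2)$ at zero, with $r_2>0$, and $r(t)\log t\to0$ at infinity. If $T,v\to\infty$ and $Tr_2^{1/2}e^{-v^2/2}/(2\pi)\to\vartheta$, then ([17, Secs. 8.2 and 11.1])

$$P\big(\max_{[0,T]}\Gamma\le v\big)\to e^{-\vartheta},\qquad P\big(\max_{[0,T]}|\Gamma|\le v\big)\to e^{-2\vartheta}. \tag{2.8}$$

By (2.1), this applies to $X^0(h\,\cdot)$.

For a deterministic function $\beta$, put $\Psi(x,\beta)=P(\|X+\beta\|\le x)$. The next lemma follows the strong approximation method of [2, 3].

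**Lemma 2.2.** *On a suitable probability space $\|X_n-X\|$ is negligible. For deterministic $x_n=O(u)$, every $\varepsilon>0$ and all large $n$,*

$$\Psi(x_n-\varepsilon/u,\beta_n)-\varepsilon\le P(T_n\le x_n)\le\Psi(x_n+\varepsilon/u,\beta_n)+\varepsilon. \tag{2.9}$$

*If $M_2=O(n^{-c})$, there is also a construction in which $\|D_n-D\|$ and $\|X_n^*-X\|$ are negligible, with $X$ independent of the data and of $D$. With probability tending to one, (2.9) then holds for $P^*(T_n^*\le x_n)$, with $\beta_n^*+D$ in place of $\beta_n$.*

*Proof.* Let $G$ be the distribution function of $Z_1$ when treating $X_n$ and $D_n$, and that of $Z_1+\xi$ when treating $X_n^*$. Denote its density by $\bar g$.

The Komlós–Major–Tusnády theorem ([9, Theorem 4.4.1]) approximates the uniform empirical process by a Brownian bridge $\mathbb B$, with uniform error $O_p(n^{-1/2}\log n)$. The resampling distribution function differs uniformly from $G$ by $O_p(n^{-1/2})$, because convolution contracts the supremum norm. By Lévy's modulus of continuity, in every case

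$$\sup|e-\mathbb B\circ G|=O_p(n^{-1/4}\log n),$$

with $\mathbb B$ independent of the data in the bootstrap case. Integrate by parts in (2.3) and use $\|H'\|_1\le C$. Replacing $e$ by $\mathbb B\circ G$ then costs $O_p((nh^2)^{-1/4}\log n)$, which is negligible.

Write $-d(\mathbb B\circ G)=\bar g^{1/2}dW-\bar g(z)\,dz\int\bar g^{1/2}dW$. The second term contributes $O_p(h^{1/2})$. Replacing $\bar g(z)^{1/2}$ by $g(t)^{1/2}$ in the first term leaves a Gaussian remainder with variance at most

$$C\int H(y)^2|\bar g(t-hy)-g(t)|\,dy\le C\int H(y)^2\{\min(h|y|,1)+M_1\}\,dy\le C(h+M_1).$$

The last step uses $\int|y|K(y)^2dy<\infty$, together with Jensen's inequality when $H=J$. As $M_1\le M_2^{1/2}$, the remainder is negligible by (2.7). For $X_n$ the term $M_1$ is absent.

Finally, estimating $m$ adds $O_p(hn^\varepsilon)$ to the process in $T_n$, and estimating $g$ multiplies each norm by $1+o_p(1/L)$. This proves (2.9). Its conditional version follows by Markov's inequality. □

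The trend $\beta_n^*+D$ oscillates on the same scale as $X$, so we need bounds on $\Psi$ that are uniform in the trend; compare the boundary crossing theory of [16]. For $\beta\in C^1[a,b]$, define

$$w(v)=\gamma h^{-1}e^{-\max(v,0)^2/2},\qquad w_\pm=w(x\mp\beta),$$

$$\nu=\sum_\pm\int_a^bw_\pm,\qquad\nu_0=\sum_\pm\int_a^b\min(w_\pm,h^{-1/8}),\qquad\mathcal E=h\sum_\pm\Big\{w_\pm(a)+\int_a^bw_\pm|\beta'|\Big\}.$$

**Lemma 2.3.** *With $o(1)$ terms uniform in $x$ and $\beta$, we have $\Psi(x,\beta)\le e^{-\nu_0}+o(1)$. If $x>\|\beta\|$, then also*

$$\Psi(x,\beta)\ge e^{-\nu_0}-(\nu-\nu_0)-C\mathcal E-o(1)(1+\nu).$$

*Proof.* By Rice's formula ([8, Ch. 13]), the mean number of upcrossings of a positive $C^1$ curve $v$ by $X$ is

$$\int(2\pi)^{-1/2}e^{-v(t)^2/2}E(X'(t)-v'(t))_+\,dt\le\int w(v(t))\{1+o(1)+Ch|v'(t)|\}\,dt. \tag{2.10}$$

Put $\ell=h^{1/2}$ and define $v_0>0$ by $w(v_0)=h^{-1/8}$. By (2.10), $|X|$ exceeds $v_0$ on a given interval of length $\ell$ with probability at most $Ch^{3/8}$.

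Call $t$ a *peak* if it is the leftmost maximizer of $|X|$ on $[t-\ell,t+\ell]$. Distinct peaks are more than $\ell$ apart. Let $\Pi(v)$ be the mean number of peaks with $X(t)>v$ per unit length. Take an interval $I$ with $\ell\le|I|\le1$ and continuous functions $v_\pm\ge v_0$. Let $N$ count the peaks in $I$ at which $X>v_+$ or $X<-v_-$. Stationarity and symmetry give

$$EN=\int_I\{\Pi(v_+)+\Pi(v_-)\}.$$

Divide $I$ into cells with lengths between $\ell/8$ and $\ell/4$, and write $N=\sum N_j$ accordingly. Each $N_j$ is an indicator with mean at most $Ch^{3/8}$. It is independent of the family of indicators of the cells farther than $3\ell$ away.

If $N_jN_k=1$ with $j\ne k$, the two cells are more than $\ell/2>h^{3/4}$ apart and $|X|$ exceeds $v_0$ on both. Hence $EN_jN_k\le Ch^{3/4}$. The Chen–Stein bound ([1, Theorem 1]) is the sum of $EN_jEN_k$ and, for $j\neq k$, of $EN_jN_k$, over neighbouring pairs. Thus

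$$|P(N=0)-e^{-EN}|\le C\ell^{-1}h^{3/4}=Ch^{1/4}. \tag{2.11}$$

To identify $\Pi$, fix $\varepsilon>0$ and take any sequence $v$ with $\varepsilon\le w(v)\le h^{-1/8}$. Let $v_\pm=v$ and $I=[0,\varepsilon/w(v)]$. The events $\{N=0\}$ and $\{\max_I|X|\le v\}$ differ only if $|X|$ exceeds $v$ in one of the two adjacent intervals of length $\ell$. By (2.8), $P(N=0)\to e^{-2\varepsilon}$, so (2.11) gives $\Pi(v)/w(v)\to1$. Since $\Pi$ is monotone and $\varepsilon$ is arbitrary,

$$\sup_{v\ge v_0}\frac{|\Pi(v)-w(v)|}{1+w(v)}\to0 .$$

Now take $I=[a,b]$ and $v_\pm=\max(x\mp\beta,v_0)$. Then $EN=\nu_0+o(1)(1+\nu_0)$ and $P(N=0)=e^{-\nu_0}+o(1)$. As $N\ge1$ implies $\|X+\beta\|>x$, the upper bound follows.

Suppose that $x>\|\beta\|$. Let $\bar N$ be the number of upcrossings of $x$ by $\pm(X+\beta)$, plus the indicator of $|X(a)+\beta(a)|\ge x$. By (2.10), $E\bar N\le(1+o(1))\nu+C\mathcal E$.

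If $N>\bar N$, two peaks lie in one excursion of $|X+\beta|$ above $x$, so $X$ has constant sign on some cell. By $h^{3/4}$-dependence, this has probability at most $C\ell^{-1}2^{-ch^{-1/4}}$. Since $N\le C/\ell$, we get $E(N-\bar N)_+=o(1)$. Therefore

$$\Psi(x,\beta)\ge P(\bar N=0)\ge P(N=0)-E(\bar N-N)_+=P(N=0)-E\bar N+EN-o(1),$$

which is the lower bound. □

### 2.4. MAIN RESULTS

Define $y_\alpha$ by $\exp(-e^{-y_\alpha})=1-\alpha$.

**Proposition 2.4.** *Suppose that $L\sigma^2=O(1)$, $\lambda M_2=O(L)$ and $\|u\beta_n-p\|+\|u\beta_n^*-p^*\|\to0$. Here $p,p^*$ are deterministic $C^1$ functions depending on $n$, with norms $O(L)$ and derivatives of norm $O(L^C)$. Then*

$$P(T_n\le q^*)=(1-\alpha)^{\theta_n}+o(1),\qquad\theta_n=e^{-L\sigma^2}\frac{\int_a^b\cosh p}{\int_a^b\cosh p^*}.$$

*Proof.* Fix $y\in\mathbb R$. We apply Lemma 2.3 with

$$x=u+u^{-1}\Big\{\log\Big(2\gamma\int_a^b\cosh p^*\Big)+L\sigma^2+y\Big\},\qquad\beta=p^*/u+D.$$

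Let $z_\pm=u(x-u)\mp p^*$ and $\zeta_\pm=z_\pm\mp uD$. Then $\sum_\pm\int\gamma e^{-z_\pm}=e^{-y-L\sigma^2}$. Since $z_\pm$ has Lipschitz constant $O(L^C)$, it follows that $z_\pm\ge-C\log L$.

By (2.7), $\|D\|=O_p(1)$. So with probability tending to one, $x\mp\beta=u+\zeta_\pm/u>0$ on $[a,b]$, and then

$$w_\pm=\tilde w_\pm e^{-\zeta_\pm^2/(2u^2)},\qquad\tilde w_\pm=\gamma e^{-\zeta_\pm}.$$

The variance $2L\sigma^2$ of $uD(t)$ is bounded. Hence $\sum_\pm\int\tilde w_\pm$ has mean $e^{-y}$ and, by (2.6), variance $O(L^Ch)$. Moreover,

$$E\int\frac{\tilde w_\pm\zeta_\pm^2}{u^2}\le\frac C{u^2}\int e^{-z_\pm}(1+z_\pm^2)=O\Big(\frac{\log^2L}L\Big),$$

$$E\int(\tilde w_\pm-h^{-1/8})_+\le h^{1/8}E\int\tilde w_\pm^2\to0.$$

Thus $\nu$ and $\nu_0$ both tend to $e^{-y}$ in probability.

We have $\|J\|_2\to0$, $|\hat J|\le2|\hat K|$ and $\int\omega^2|\hat K|^2<\infty$. It follows that $hE|D'(t)|\le\|J'\|_2/\kappa\to0$. As $D(t)$ and $D'(t)$ are independent, $\mathcal E\to0$ in probability. Lemma 2.3 now gives $\Psi(x,\beta)\to\exp(-e^{-y})$ in probability, for every $y$. By Lemma 2.2,

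$$u(q^*-u)=\log\Big(2\gamma\int_a^b\cosh p^*\Big)+L\sigma^2+y_\alpha+o_p(1). \tag{2.12}$$

The same argument with $p$ in place of $p^*$ and with $D=0$ needs no condition on $\xi$. It gives

$$P\Big\{u(T_n-u)-\log\Big(2\gamma\int_a^b\cosh p\Big)\le y\Big\}\to\exp(-e^{-y}). \tag{2.13}$$

The convergence is uniform in $y$, because the limit is continuous. Combining (2.12) and (2.13) proves the claim. □

**Theorem 2.5.** *Let $f\in\mathcal F_s$. If $L\sigma^2=O(1)$, $\lambda M_2=O(L)$ and $\lambda M_s\to0$, then the coverage is $(1-\alpha)^{\theta_n}+o(1)$, where*

$$\theta_n=e^{-L\sigma^2}\,\frac{\int_a^b\cosh(\lambda\mu h^2\varphi)}{\int_a^b\cosh(\lambda M_2\varphi)}.$$

*Proof.* The function $\varphi$ is Hölder continuous. Mollifying it at scale $L^{-C}$, with $C$ large, changes it by $o(1/L)$ and makes its derivative bounded by a power of $L$. Apply (2.4) and Proposition 2.4, noting that $\log\cosh$ is Lipschitz. □

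For example, if $h\asymp n^{-1/6}$, the coverage of Efron's bootstrap band tends to zero unless $f''=0$ on $[a,b]$.

**Theorem 2.6.** *Under Assumptions 1–3, the band is exact on $\mathcal F_4$ if and only if*

$$\text{(A)}\ \ L\sigma^2\to0,\qquad\text{(B)}\ \ \lambda(M_2-\mu h^2)\to0,\qquad\text{(C)}\ \ \lambda M_4\to0 .$$

*For $2<s<4$, conditions* (A), (B) *and $\lambda M_s\to0$ imply exactness on $\mathcal F_s$.*

By Lemma 2.1, condition (A) implies $L^{1/2}\tau\to0$, and the two are equivalent if $K_0''$ is Lipschitz. In that case exactness is decided by three truncated moments of $\xi$.

*Proof.* Sufficiency follows from Theorem 2.5, since $\theta_n\to1$. Suppose now that the band is exact on $\mathcal F_4$. We test it on four densities.

*Step 1: $\lambda M_2=O(L)$.* Take a smooth $f$ with a unique, nondegenerate maximum at $t_0\in(a,b)$. Then $f^\circ(t_0+y)\le f(t_0)-c\min(y^2,1)$ for all $y$, so

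$$f_h(t_0)-Ef_h(t_0-\xi)\ge cM_2-Ch^2 .$$

The densities of $Z_1$ and $Z_1+\xi$ are bounded by $\sup g$. Hence $X_n^*(t_0)$ and $D_n(t_0)$ have bounded second moments, whatever the law of $\xi$.

If $\lambda M_2/L\to\infty$ along a subsequence, (2.2) gives $T_n^*/u\to\infty$, and therefore $q^*/u\to\infty$, in probability. Since $T_n=O_p(u)$, the coverage tends to one along that subsequence, a contradiction. In particular, $M_2=O(n^{-c})$, and Lemma 2.2 applies in full.

*Step 2: condition* (A) *and the tails of $\xi$.* Fix a small $d>0$. Take a smooth density $f$ that equals its maximum $f_0$ on $[a-d,b+d]$ and vanishes outside $[a-2d,b+2d]$. For large $n$ we have $\beta_n=0$. With

$$x_n(y)=u+u^{-1}\{\log(2\gamma(b-a))+y\},$$

relation (2.13) gives $P(T_n\le x_n(y))\to\exp(-e^{-y})$.

Uniformly in $r\le1$,

$$w(x_n(y)-r/u)=\frac{e^{r-y}}{2(b-a)}+o(1).$$

Also, for every real $r$,

$$\tfrac12\big(e^{\min(r,1)}+e^{\min(-r,1)}\big)\ge1+\tfrac13\min(r^2,1).$$

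Since $w$ is nonincreasing, the upper bound in Lemma 2.3 yields

$$\Psi(x_n(y),\beta_n^*+D)\le\exp\{-e^{-y}(1+\Delta/3)\}+o(1), \tag{2.14}$$

where

$$\Delta=\frac1{b-a}\int_a^b\min\{u^2(\beta_n^*+D)^2,1\}.$$

The integrand is a $2u$-Lipschitz function of $D(t)$. By the Gaussian covariance identity, its values at $t$ and $t'$ have covariance at most $4u^2|\operatorname{Cov}(D(t),D(t'))|$. Thus $\operatorname{Var}\Delta\to0$ by (2.6).

Suppose that $E\Delta\ge2\varepsilon>0$ along a subsequence. Choose $y>y_\alpha$ with $e^{-y}(1+\varepsilon/3)>e^{-y_\alpha}$. By (2.14) and Lemma 2.2, $q^*>x_n(y)$ with probability tending to one. The lower limit of the coverage along the subsequence is then at least $\exp(-e^{-y})>1-\alpha$. This contradiction shows that $E\Delta\to0$.

For a standard normal variable $\mathcal N$, we have $E\min\{(r+v\mathcal N)^2,1\}\ge c\min(r^2+v^2,1)$. Consequently $u\sigma\to0$, which is (A), and $u\beta_n^*\to0$ in Lebesgue measure on $[a,b]$.

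For large $n$, $f_h\le f_0$ everywhere and $f_h=0$ on $[b+3d,\infty)$. Hence

$$Ef_h(t-\xi)-f_h(t)\le-f_0P(\xi\le-4d),\qquad t\in[b-d,b].$$

As $d$ was arbitrary, we conclude that

$$\lambda P(|\xi|>d)\to0\quad\text{for every }d>0. \tag{2.15}$$

*Step 3: conditions* (B) *and* (C). Let $f$ be a polynomial of degree at most four near $[a,b]$. By Step 1, (A), (2.5) and (2.15), Proposition 2.4 applies with

$$p=\lambda\mu h^2\varphi,\qquad p^*=\lambda M_2\varphi+\lambda M_4\psi .$$

Exactness forces $\int\cosh p^*/\int\cosh p\to1$. We use the inequality $\cosh(r+r')\ge\cosh r\cosh r'$, valid for $r,r'\ge0$.

If $f$ is proportional to $x^2$ near $[a,b]$, then $\varphi\ge c$ and $\psi=0$. The ratio of the larger integral to the smaller is at least $\cosh(c\lambda|M_2-\mu h^2|)$. This proves (B).

If $f$ is proportional to $x^4$ near $[a,b]$, then $\varphi,\psi\ge c$. By (B), the ratio $\int\cosh p^*/\int\cosh p$ is at least $(1-o(1))\cosh(c\lambda M_4)$. This proves (C). □

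## 3. CHOICE OF THE RESAMPLING KERNEL

In this section $V$ has a fixed even density $\bar K_0$, nonincreasing on $(0,\infty)$. Put

$$S(x)=E\min(V^2,x^2)=\int_0^x2yP(|V|>y)\,dy,\qquad R(x)=S(x)/x^2 .$$

The function $R$ is continuous and nonincreasing, and $R(kx)\asymp R(x)$ for fixed $k>0$. If $\xi=\eta V$, then $M_2=R(1/\eta)$ and $\tau=R(h/\eta)$.

### 3.1. KERNELS OF FINITE VARIANCE

**Corollary 3.1.** *Let $\xi=\eta V$ with $EV^2<\infty$. The band is exact on $\mathcal F_4$ if and only if $nh^6L\to0$ and* (A) *holds. Condition* (A) *implies $\eta=o(hL^{-1/4})$, and is equivalent to it when $K_0''$ is Lipschitz. It always follows from $\eta=o(h(L\log L)^{-1/4})$.*

*Proof.* Condition (A) forces $\tau\to0$, and hence $\eta/h\to0$. When $\eta/h\to0$, we have $\tau\sim(\eta/h)^2EV^2$ and $M_4\le M_2=o(h^2)$. So (B) and (C) together are equivalent to $\lambda h^2\to0$. The remaining claims follow from Lemma 2.1(i). □

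The simulations in [20] use a fixed ratio $\eta/h$. In that case $\sigma$ is a positive constant.

**Theorem 3.2.** *Let $\xi=khV$, with $k>0$ fixed and $EV^2<\infty$, and put $\rho=k^2EV^2/\mu$. Suppose that $f\in\mathcal F_s$ and $\lambda\mu h^2\|\varphi\|/u^2\to B\ge0$. Then, in probability,*

$$T_n/u\to1+B,\qquad q^*/u\to(1+\sigma^2)^{1/2}+\rho B .$$

*For every $\alpha$, the coverage therefore tends to one if $(1+\sigma^2)^{1/2}-1>(1-\rho)B$, and to zero if the opposite strict inequality holds.*

*Proof.* Dominated convergence gives $M_2\sim\rho\mu h^2$ and $M_s=o(h^2)$. By (2.4), $\beta_n/u$ and $\beta_n^*/u$ converge uniformly to continuous functions of norms $B$ and $\rho B$.

The kernel $J$ does not depend on $n$, and $|J(x)|\le C(1+|x|)^{-3/2}$ by (2.1) and Chebyshev's inequality. For independent $X^0$ and $D$, we may thus apply (2.8) to $(X^0+D)(h\,\cdot)/(1+\sigma^2)^{1/2}$. On every fixed subinterval, the maxima of $\pm(X^0+D)/u$ tend to $(1+\sigma^2)^{1/2}$ in probability.

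Taking a short interval around a maximizer of $|\varphi|$ for the lower bound, and using the triangle inequality for the upper bound, we obtain

$$\|X^0+D+\beta_n^*\|/u\to(1+\sigma^2)^{1/2}+\rho B.$$

By Lemma 2.2, $T_n^*/u$ has the same constant limit, and hence so do its conditional quantiles. The argument for $T_n$ is the same with $D=0$. □

**Remark 3.3.** Take biweight kernels, the beta density $B(2,4)$, $h=n^{-1/3}$ and $\eta=0.7h$. The assumptions of [20] hold, but $B=0$, so $q^*/u\to(1+\sigma^2)^{1/2}>1$ and the coverage tends to one. Theorem 2.1 and Corollary 2.2 of [20] therefore fail in their stated generality. The proof given there treats $f_n^*-f_n$ as conditionally centred, which omits $D_n+\beta_n^*$ from (2.2).

The omitted terms are also in qualitative agreement with the gains reported in [20]. The ratios $0.7$ and $0.9$ give $\rho=0.49$ and $\rho=0.81$, so the bootstrap reproduces these fractions of the bias, besides inflating the noise.

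### 3.2. KERNELS OF INFINITE VARIANCE

**Corollary 3.4.** *Let $\bar K_0(x)=\frac12(1+x^2)^{-3/2}$, a rescaled Student density with two degrees of freedom. Let $\xi=\eta V$, where $\eta\to0$ solves*

$$\eta^2\log(1/\eta)=\mu h^2 .$$

*If $nh^6=o(\log n)$, the band is exact on $\mathcal F_s$ for every $s\in(2,4]$.*

*Proof.* Here $P(|V|>x)=1-x(1+x^2)^{-1/2}=\frac12x^{-2}+O(x^{-4})$, so $S(x)=\log x+O(1)$ as $x\to\infty$. It follows that $\eta^2\sim\mu h^2/L$ and

$$M_2-\mu h^2=O(\eta^2),\qquad M_s=O(\eta^2),\qquad\tau=O(L^{-1}\log L).$$

Lemma 2.1 gives $L\sigma^2=O(L^{-1}\log^3L)$. Also $\lambda\eta^2\asymp(nh^6/L)^{1/2}\to0$, so Theorem 2.6 applies. □

This rule keeps the centre of the band unchanged and has no tuning parameter besides $h$. The next theorem shows how little freedom there is in the choice of tail, and that $o(\log n)$ cannot be replaced by $O(\log n)$ for any kernel.

**Theorem 3.5.** *Let $\xi=\eta V$.*

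(i) *Let $h\asymp n^{-1/6}$. If some sequence $\eta$ makes the band exact on $\mathcal F_4$, then, as $x\to\infty$,*

$$\frac{x^2P(|V|>x)}{S(x)}=o\big((\log x)^{-1/2}\big),\qquad\frac{S(S(x)^{1/2})}{S(x)}=o\big((\log x)^{-1/2}\big). \tag{3.1}$$

*If $K_0''$ is Lipschitz, the converse holds as well.*

(ii) *If $h\asymp(\log n/n)^{1/6}$, no kernel $\bar K_0$ and no sequence $\eta$ make the band exact on $\mathcal F_4$.*

*Proof.* We have $\lambda h^2\asymp L^j$, with $j=1/2$ in (i) and $j=1$ in (ii). Assume exactness and put $x_n=1/\eta$. By (B), $R(x_n)\sim\mu h^2$, so $x_n\to\infty$ and $R(x_{n+1})\asymp R(x_n)$.

For large $x$, let $n$ be the largest index with $x_n\le x$. Then $x<x_{n+1}$, so $R(x)\asymp h^2$. By (C),

$$\frac{xS'(x)}{S(x)}=\frac{2P(|V|>x)}{R(x)}\le\frac{CM_4}{h^2}=o(L^{-j}). \tag{3.2}$$

Thus $S$ is slowly varying, and $R(x)\asymp h^2$ gives $\log x\sim L$. Since $hx_n\sim(S(x_n)/\mu)^{1/2}$, condition (A) and Lemma 2.1 give

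$$R(S(x)^{1/2})\le R(S(x_n)^{1/2})\le C\tau=o(L^{-1/2}). \tag{3.3}$$

In case (i), relations (3.2) and (3.3) are (3.1). In case (ii), integrating (3.2) gives $\log S(x)=o(\log\log x)$, whereas (3.3) forces $S(x)/(\log x)^{1/2}\to\infty$. These are incompatible, which proves (ii).

For the converse in (i), define $x_n=1/\eta$ by $R(x_n)=\mu h^2$, so that (B) holds. The first relation in (3.1) makes $S$ slowly varying, so $\log x_n\sim L$. The second gives $\tau\asymp R(S(x_n)^{1/2})=o(L^{-1/2})$, which is (A). Finally, splitting the integral at $x_n^{1/4}$ and using the first relation again,

$$M_4=x_n^{-4}\int_0^{x_n}4y^3P(|V|>y)\,dy\le x_n^{-3}+o(L^{-1/2})R(x_n)=o(L^{-1/2}h^2).$$

This is (C). □

Conditions (3.1) make $S$ unbounded and slowly varying. So at $h\asymp n^{-1/6}$ the resampling kernel must have infinite variance and yet belong to the domain of attraction of the normal law. Student kernels with fewer than two degrees of freedom violate the first condition, and those with more violate the second.

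### 3.3. PERTURBING A FRACTION OF THE POINTS

The obstruction in Theorem 3.5(ii) disappears if most resampled points are left in place.

**Corollary 3.6.** *Let $V$ be bounded, let $h\le\eta=O(n^{-c})$, and suppose that $\delta=\mu h^2/(\eta^2EV^2)\le1$. Let $\xi$ equal $\eta V$ with probability $\delta$, and zero otherwise. The band is exact on $\mathcal F_4$ if and only if $\eta/(hL^{1/4})\to\infty$. In that case it is exact on every $\mathcal F_s$, $s\in(2,4]$.*

*Proof.* For large $n$ we have $M_2=\mu h^2$, and $\lambda M_s=O(L\eta^{s-2})\to0$. Moreover, $\tau\ge c\delta$ and $\sigma\le2\delta$, so $\sigma\asymp\delta$ by Lemma 2.1. Hence (A) is equivalent to $L\delta^2\to0$, and Theorem 2.6 applies. □

In conditional mean, this scheme acts as a bias estimate with pilot bandwidth $\eta$, in the spirit of [11, 14]. For $h\asymp(\log n/n)^{1/6}$, (2.12) shows that the band has width of order $(\log n/n)^{1/3}$. By Corollary 3.1 and (2.12), an exact band based on a fixed kernel of finite variance has width of larger order than $n^{-1/3}(\log n)^{2/3}$.

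All these results are limit statements for a fixed density and deterministic bandwidths. We have not studied data-driven bandwidths or finite-sample performance.
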